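# Federated Majorize-Minimization: The Price of Not Sending the Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FedMM algorithm of Dieuleveut, Fort, Hegazy and Wai, clients upload the $q$ coefficients of a majorizing surrogate instead of a $d$-dimensional parameter. This paper determines how far these messages can be shortened when $q\gg d$. For initial suboptimality $\Delta$, surrogate aggregation reaches accuracy $\epsilon$ in $O(\Delta/\epsilon)$ rounds, whatever the condition number $\kappa$ of the surrogates. We construct two-client problems on which every randomized protocol either uses $\Omega(\sqrt\kappa\,\Delta/(\epsilon\log q))$ rounds or sends $\Omega(q\Delta/\epsilon)$ bits. Local computation and the content of the messages are unrestricted. For message lengths $b$ between the size of a parameter and that of a surrogate, the optimal number of rounds is therefore $(\Delta/\epsilon)\min\{\sqrt\kappa,q/b\}$, up to logarithmic factors.

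## 1. Introduction

We study the federated problem

$$\min_{\theta\in\Theta} f(\theta):=\sum_{i=1}^n\mu_i f_i(\theta),\tag{1}$$

where $\Theta\subset\mathbb R^d$ is compact and convex, the weights $\mu_i>0$ sum to one, and only client $i$ knows the possibly nonconvex function $f_i$.

Dieuleveut et al. (2025) treat (1) by Majorize-Minimization (MM), with surrogates that depend linearly on a vector $s\in\mathbb R^q$. Their algorithm, FedMM, averages these vectors and minimizes the resulting surrogate on the server. They support this design with an example in which averaging local minimizers gives the wrong answer.

Surrogates can be much longer than parameters, and FedMM compresses them. Their example does not say how much compression is possible, since it excludes only one way of using short messages. The clients could instead exchange gradients, dual variables or sketches. They could also send a surrogate once and only correct it afterwards. We prove a lower bound against all such strategies:

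> *To use appreciably fewer rounds than accelerated gradient aggregation, the clients must, in the worst case, send a number of bits proportional to one full surrogate per MM step.*

**Outline.** Section 2 recalls the MM framework and defines the accuracy criterion. Section 3 gives the communication model and two baseline protocols. Section 4 discusses earlier work. Section 5 states the lower bound, which shows that the better baseline is optimal up to logarithms. Proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$ and $\|x\|_Q^2=x^\top Qx$. Logarithms are in base 2. The Bregman divergence of $F$ is $\mathcal D_F(\theta,\tau)=F(\theta)-F(\tau)-\langle\nabla F(\tau),\theta-\tau\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants.

## 2. Linear Surrogates and the MM Gap

All parties know $\Theta$, a convex set $\mathcal S\subset\mathbb R^q$, and continuously differentiable functions $\psi:\Theta\to\mathbb R$ and $\phi:\Theta\to\mathbb R^q$. We call the coordinates of $\phi$ *features*, and set

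$$U(\theta,s):=\psi(\theta)-\langle s,\phi(\theta)\rangle .$$

We use the two conditions of Dieuleveut et al. (2025), with their regularizer equal to the indicator of $\Theta$.

**MM-1.** Client $i$ has a map $\bar s_i:\Theta\to\mathcal S$ such that, for all $\theta,\tau\in\Theta$,
$$f_i(\theta)\le f_i(\tau)+U(\theta,\bar s_i(\tau))-U(\tau,\bar s_i(\tau)).$$

**MM-2.** For each $s\in\mathcal S$, the function $U(\cdot,s)$ has a unique minimizer $\mathsf T(s)$ on $\Theta$.

Let $\bar s=\sum_i\mu_i\bar s_i$. We measure accuracy by the *MM gap*

$$\mathcal E(\tau):=U(\tau,\bar s(\tau))-\min_{\theta\in\Theta}U(\theta,\bar s(\tau)).\tag{2}$$

It vanishes exactly at the fixed points of MM. An exact MM step from $\tau$ decreases $f$ by at least $\mathcal E(\tau)$.

The gap extends the criterion of Dieuleveut et al., which is a squared norm of the mean field $\mathsf h(s)=\bar s(\mathsf T(s))-s$. Indeed, the convex function $A(s)=-\min_\theta U(\theta,s)$ has gradient $\phi\circ\mathsf T$, and

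$$\mathcal E(\mathsf T(s))=\mathcal D_A(s+\mathsf h(s),s).$$

Their assumption A7 bounds the curvature of $A$ between positive constants $v_{\min}$ and $v_{\max}$. The gap then lies between $v_{\min}\|\mathsf h(s)\|^2/2$ and $v_{\max}\|\mathsf h(s)\|^2/2$. Kunstner et al. (2021) use this Bregman criterion for the EM algorithm.

**Remark 1.** Under A7, the map $\phi\circ\mathsf T$ is strongly monotone. Hence $\mathsf T$ is a continuous injection, which forces $\dim\mathcal S\le d$. Theorem 1 of Dieuleveut et al. thus concerns problems where a local minimizer already determines the local surrogate. We study the opposite regime, where the surrogate carries more information.

## 3. Federated MM with Limited Bandwidth

### 3.1. Protocols

In each round, every client uploads a bit string, possibly empty. The string may be any function of the client's data, of all earlier messages, and of public or private randomness. Downlink communication and local computation are free, and clients know $f_i$ and $\bar s_i$ exactly.

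We denote by $R$ the worst-case number of rounds and by $b_{\rm tot}$ the worst-case total number of uploaded bits. A protocol *solves* a problem if the server outputs $\hat\theta\in\Theta$ with $\mathcal E(\hat\theta)\le\epsilon$ with probability at least $1/2$.

The model includes compression, control variates, error feedback, partial participation and any number of local steps.

### 3.2. Send the surrogate or send its gradient?

**A1.** There is $\nu>0$ such that every $U(\cdot,s)$, $s\in\mathcal S$, is $\nu$-strongly convex and $\kappa\nu$-smooth on $\Theta$. Its gradient has norm at most $\Lambda/\operatorname{diam}\Theta$.

**A2.** A known point $\theta_0\in\Theta$ satisfies $f(\theta_0)-\min_\Theta f\le\Delta$.

The constant $\Lambda$ only sets the numerical precision. Both baselines use the following outer loop.

**Algorithm 1.** For $t=0,1,\dots$:

1. Find $\theta_{t+1}$ minimizing $U(\cdot,\bar s(\theta_t))$ to within $\epsilon/4$, in one of two ways.
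   - *(S)* Each client uploads a quantized version of $\bar s_i(\theta_t)$.
   - *(G)* The server runs an accelerated gradient method, and the clients upload quantized gradients of their surrogates.
2. Estimate $U(\theta_t,\bar s(\theta_t))-U(\theta_{t+1},\bar s(\theta_t))$ to within $\epsilon/8$.
3. If the estimate is at most $\epsilon/2$, return $\theta_t$.

Version (S) is FedMM with full participation and unit step, at finite precision.

**Proposition 1.** *Assume MM-1, MM-2, A1 and A2. Let $K:=\Delta/\epsilon\ge1$ and $\mathsf L:=\log(2+\Lambda/\epsilon)$. Algorithm 1 returns a point with gap at most $\epsilon$.*

- *Version (S) uses $O(K)$ rounds, with $O(q\mathsf L)$ bits per message.*
- *Version (G) uses $O(K\sqrt\kappa\,\mathsf L)$ rounds, with $O(d\mathsf L)$ bits per message.*

The proof is standard and is given in Appendix A.

## 4. Communication Lower Bounds: Related Works

**Rounds.** Arjevani and Shamir (2015) prove that order $\sqrt\kappa\log(1/\epsilon)$ rounds are needed for distributed strongly convex optimization, under a span assumption on the iterates. For unrestricted protocols they treat a single round with fewer than $cd^2$ bits, and they ask about several rounds. Huang et al. (2022) bound the cost of compression for zero-respecting algorithms with worst-case compressors. Neither result identifies the message length at which the lower bound stops holding.

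**Bits.** Tsitsiklis and Luo (1987), Alistarh and Korhonen (2020), and Ghadiri et al. (2024) bound the total communication of convex problems. A bound on total communication alone cannot justify long surrogates, because the cost of version (G) does not depend on $q$.

**Pointer chasing.** Round–communication trade-offs for pointer chasing (Nisan and Wigderson, 1993; Mao et al., 2024) give bounds no larger than the size of one table. We need a constant fraction of the size of many tables. Our lookup problem borrows the alternating construction of Dziembowski and Pietrzak (2007). It also uses the fact that a few random probes of a partly leaked table remain unpredictable (Vadhan, 2004; Bellare et al., 2016). We prove the version we need by a moment argument in the style of Impagliazzo and Kabanets (2010).

**Hard functions.** Convex chains split between functions appear in Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Nonconvex gates come from Carmon et al. (2020), and Li et al. (2021) place long quadratic chains between such gates. Our construction adds a family of tangent majorizers with only $q$ linear coefficients, for an objective that contains order $K$ independent tables of order $q$ bits each.

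## 5. Main Result and Open Problems

The theorem has a free integer parameter $w$. The choice $w=2$ gives the strongest bound on bits, and a small power of $q$ gives the strongest bound on rounds.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $K:=\Delta/\epsilon\ge C$, let $w\ge2$ be an integer, and suppose that*

$$\sqrt\kappa\ge C\,\frac{\log q}{\log w},\qquad d\ge CK^2\kappa^3\log w,\qquad q\ge w^3d.\tag{3}$$

*There is a family of problems with two equally weighted clients, at most $d$ parameters and at most $q$ features. The problems share the same $(\Theta,\psi,\phi,\mathcal S)$ and satisfy MM-1, MM-2, A1 and A2 with $\Lambda=\kappa\Delta$. Every protocol that solves all of them satisfies*

$$R\ \ge\ cK\sqrt\kappa\,\frac{\log w}{\log q}\qquad\text{or}\qquad b_{\rm tot}\ \ge\ \frac{cKq}{w^3}.$$

The proof is in Appendix B. Let $R^\star(b)$ be the minimax number of rounds for two-client problems with these parameters, when each message has at most $b$ bits.

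**Corollary 1.** *Assume $K\ge C$ and (3) with $w=2$. If $Cd\log(\kappa K)\le b\le q$, then*

$$cK\min\Big\{\frac{\sqrt\kappa}{\log q},\frac qb\Big\}\ \le\ R^\star(b)\ \le\ CK\log(\kappa K)\,\min\Big\{\sqrt\kappa,\frac qb\Big\}.$$

The lower bound follows from $b_{\rm tot}\le2bR$. For the upper bound, use version (G), or split each message of version (S) over several rounds.

*(Compression).* Shortening messages to $q/\omega$ bits multiplies the number of rounds by order $\omega$ at least, until the cost of accelerated gradient aggregation is nearly reached. Control variates cannot amortize this cost over iterations. Up to logarithms, no scheme improves on the better of the two baselines.

*(Removing the logarithm).* Fix $\eta\in(0,1)$ and take $w=\lfloor q^{\eta/3}\rfloor\ge2$. Under (3), a protocol sending fewer than $cKq^{1-\eta}$ bits needs $\Omega(\eta K\sqrt\kappa)$ rounds.

*(An exponential gap).* Fix large $K$ and $\kappa$, and take $w=\lfloor q^{1/6}\rfloor$ with $q\to\infty$. Then $d=O(\log q)$ is allowed, and version (G) sends $O(d)$ bits in total. Going below a fixed multiple of $K\sqrt\kappa$ rounds requires $2^{\Omega(d)}$ bits.

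*(The criterion).* Since $\mathcal E\le f-\min f$, the theorem also applies to finding an $\epsilon$-minimizer. On our family, any point with gap at most $\epsilon$ lets the server write down a global minimizer. The separation therefore also holds for a goal that does not mention surrogates.

*(Regularity).* In the construction, each $f_i$ is $\kappa\nu$-smooth, each $\bar s_i$ is Lipschitz, and $\mathcal S$ is compact.

**Open problems.**

- Corollary 1 leaves logarithmic factors, and we have not optimized the dimension in (3).
- Duplicating the two clients extends Theorem 1 to any even number $n$ of equally weighted clients. Version (S) then sends about $nKq$ bits. We do not know whether the factor $n$ is necessary.
- Our features are designed for the proof. The trade-off for a prescribed model, such as dictionary learning, remains open.

## 6. Conclusion

Up to logarithms, surrogate aggregation saves a factor $\sqrt\kappa$ in rounds over the best use of parameter-sized messages. In the worst case, this saving requires order $q$ bits per MM step. For two clients, uncompressed FedMM is thus nearly optimal in bits among all protocols that are appreciably faster than accelerated gradient aggregation.

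## Appendix A. Proof of Proposition 1

If Algorithm 1 stops, then $\mathcal E(\theta_t)\le\epsilon/2+\epsilon/8+\epsilon/4<\epsilon$. Otherwise $f$ decreases by at least $3\epsilon/8$, by MM-1. There are therefore $O(K)$ outer iterations.

Any subset of a ball of radius $r$ in a $p$-dimensional normed space contains an $\eta$-net of size at most $(1+2r/\eta)^p$.

*Version (S).* The functions $U(\cdot,s)-U(\theta_t,s)$, $s\in\mathcal S$, lie in a space of dimension at most $q+1$ and have supremum norm at most $\Lambda$. Each client names a nearest element of an $\epsilon/8$-net, using $O(q\mathsf L)$ bits. The weighted average is uniformly $\epsilon/8$-accurate, which suffices for steps 1 and 2.

*Version (G).* We use the following result of d'Aspremont (2008, Theorem 2.2). Let $F$ be convex and $L$-smooth on a compact convex set. Suppose each gradient is known up to an error $e$ with $|\langle e,y-z\rangle|\le\delta$ for all feasible $y,z$. After $j$ gradient evaluations at feasible points, Nesterov's method started at $x_0$ has suboptimality at most $2L\|x_0-x^\star\|^2/j^2+3\delta$.

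A net of the gradient ball gives $\delta=\epsilon/48$ with $O(d\mathsf L)$ bits. By strong convexity, $j=\lceil3\sqrt\kappa\rceil$ evaluations reduce a suboptimality $a$ to at most $a/2+3\delta$. The initial suboptimality is at most $\Lambda$, so $O(\mathsf L)$ restarts bring it below $\epsilon/4$. One more round, with one scalar per client, implements step 2. ∎

## Appendix B. Proof of Theorem 1

### B.1. Outline

Section B.2 defines a two-client lookup problem, and Section B.3 proves that it needs many rounds or many bits. Section B.4 encodes it as an MM problem. Section B.5 shows that every point with small gap reveals its solution. Section B.6 fixes the parameters. Technical lemmas are collected in Section B.7.

### B.2. A lookup problem

Let $\Sigma=[w]$. Let $M\ge1$ be an integer and $J\ge1$ an odd integer, both chosen later. Set

$$m=\Big\lfloor\frac q{4w}\Big\rfloor,\quad m_0=\Big\lfloor\frac m{8w^2}\Big\rfloor,\quad \ell=\Big\lceil\frac{128\log q}{\log w}\Big\rceil,\quad N=w^\ell,\quad \vartheta=N^{-1/4},\quad p=\Big\lfloor\frac{m_0}{\ell}\Big\rfloor,$$

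and $W=M(J+1)$. Note that $N\ge q^{128}$. We assume

$$W\le q,\qquad m_0\ge4000\,(J+1)\,\ell\log w.\tag{4}$$

A *word* is an element of $\Sigma^\ell$, and a *table* is an element of $\Sigma^m$. Lemma 2 provides a public map that assigns positions $\mathrm{pos}_1(a),\dots,\mathrm{pos}_\ell(a)\in[m]$ to each word $a$. Looking up $a$ in a table $X$ gives the word

$$X[a]:=\big(X(\mathrm{pos}_1(a)),\dots,X(\mathrm{pos}_\ell(a))\big).$$

There are $M$ *stages*. For stage $t$, client $i\in\{1,2\}$ holds a table $X_i^t$. Client 1 also holds a function $Z^t$ from sequences of $(t-1)(J+1)$ words to words. Write $I^t=(X_1^t,X_2^t,Z^t)$. All these objects are independent and uniform.

The inputs define $W$ words in order:

$$a_{t,0}=Z^t[\text{all words of the earlier stages}],\qquad a_{t,j}=X^t_{i(j)}[a_{t,j-1}]\quad(1\le j\le J).\tag{5}$$

Here $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$. Client $i(j)$ *owns* the word $a_{t,j}$, and the bracketed argument is its *key*. The server must output all $W$ words.

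**Proposition 2.** *Assume (4). A protocol with $R<W/2$ and $b_{\rm tot}\le Mm_0/4000$ succeeds with probability less than $1/2$.*

### B.3. Filtrations and proof of Proposition 2

By averaging over its coins, we may assume that the protocol is deterministic. Let $\Pi_r$ be the transcript of the first $r$ rounds.

For an index $e=(t,j)$, let $\mathcal F_{e,r}$ be generated by $I^1,\dots,I^{t-1}$, the words preceding $a_e$, and $\Pi_r$. Put

$$\pi_{e,r}(z)=\mathbb P(a_e=z\mid\mathcal F_{e,r}).$$

We say that $e$ is *hidden at round $r$* if $\pi_{e,r}(a_e)\le\vartheta$.

Once the earlier words are fixed, prescribing the next word constrains only its owner's input. The same holds for a message and its sender. Every atom of $\mathcal F_{e,r}$ is therefore a product set, and the two clients' inputs are conditionally independent on it. On that atom, $a_e$ is a function of its owner's input.

Let $\mathcal K_t$ be generated by $I^1,\dots,I^{t-1}$, all $W$ words, and $\Pi_R$. Define

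$$\rho_t=\frac{\mathbb P(I^t=x\mid\mathcal K_t)}{\mathbb P(I^t=x)}\bigg|_{x=I^t}.$$

Stage $t$ is *light* if $\rho_t\le N^{p/32}$, and *heavy* otherwise.

**Lemma 1.** *Let $r<R$. Suppose that either $e=(t,j-1)$ and $e'=(t,j)$, or $e=(t',J)$ and $e'=(t,0)$ with $t'<t$. Then*

$$\mathbb P\big(e\text{ is hidden at round }r,\ \ e'\text{ is not hidden at round }r+1,\ \ t\text{ is light}\big)\le2N^{-1/32}.$$

*Proof.* Let $i$ own $a_{e'}$. The other client, $i'$, owns $a_e$. Let $Y$ be the table or function from which $a_{e'}$ is read, and let $\mathsf k$ be its key.

Let $\mathcal H$ be generated by $\mathcal F_{e,r}$, the message of client $i$ in round $r+1$, and the data of client $i$ in the stages before $t$. Its atoms are again product sets, and three facts hold.

1. Passing from $\mathcal F_{e,r}$ to $\mathcal H$ constrains only the input of $i$. So $a_e$ still has conditional law $\pi_{e,r}$.
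2. On an atom of $\mathcal H$, the key $\mathsf k$ is a function of the input of $i'$. It determines $a_e$ and is conditionally independent of $Y$.
3. Passing from $\mathcal H$ to $\mathcal F_{e',r+1}$ reveals only functions of the input of $i'$: its next message, its data before stage $t$, and $\mathsf k$. Hence $\pi_{e',r+1}(z)$ equals $\mathbb P(Y[a]=z\mid\mathcal H)$ evaluated at $a=\mathsf k$.

For each possible key $a$, define the $\mathcal H$-measurable objects

$$\lambda_a=\mathbb P(\mathsf k=a,\ e\text{ hidden at round }r\mid\mathcal H),\qquad \mathcal L_a=\{z:\mathbb P(Y[a]=z\mid\mathcal H)>\vartheta\}.$$

Facts 1 and 2 give $\lambda_a\le\vartheta$. Also $\sum_a\lambda_a\le1$ and $|\mathcal L_a|\le1/\vartheta$. By facts 2 and 3, given $\mathcal H$ and $Y$, the probability that $e$ is hidden and $e'$ is not equals

$$S(Y)=\sum_a\lambda_a\mathbf 1\{Y[a]\in\mathcal L_a\}.$$

The probability in the lemma is thus at most

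$$N^{-1/16}+\mathbb P\big(S(Y)>N^{-1/16},\ t\text{ light}\big).$$

Condition on $\mathcal K_t$. Since $\mathcal H\subset\mathcal K_t$, this fixes the weights and the lists. Restricted to light values, the conditional law of $I^t$ is at most $N^{p/32}$ times the uniform law. By Lemma 3, the last probability is at most $N^{p/32}N^{-p/16}\le N^{-1/32}$. ∎

*Proof of Proposition 2.* We first count heavy stages. Allowing for variable message lengths, there are at most $2^{2b_{\rm tot}+2R}$ transcripts. The stages are independent, so the chain rule for mutual information gives

$$\sum_t\mathbb E\log\rho_t\le 2b_{\rm tot}+2R+W\ell\log w.$$

Moreover, $\mathbb E(\log(1/\rho_t))_+\le\mathbb E[1/\rho_t]\le1$. A heavy stage has $\log\rho_t>p\ell/32\ge m_0/64$. By (4), the expected number of heavy stages is at most

$$\frac{64}{m_0}\big(2b_{\rm tot}+2R+W\ell\log w+M\big)\le\frac{64}{m_0}\big(2b_{\rm tot}+3W\ell\log w\big)\le\frac M{10}.$$

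With probability at least $4/5$, at least $M/2$ stages are therefore light.

There are at most $W^2R\le q^3$ triples $(e,e',r)$ in Lemma 1, and $N^{-1/32}\le q^{-4}$. Outside an event of probability $2/q$, none of the corresponding events occurs.

Suppose both conclusions hold, and list the indices of the light stages in order as $e_0,e_1,\dots$. There are at least $W/2>R$ of them. The first has the form $(t,0)$. It is hidden at round 0 because $Z^t$ is uniform and independent of the earlier stages. Consecutive indices form a pair covered by Lemma 1, so by induction $e_r$ is hidden at round $r$. In particular, some index is hidden at round $R$.

The output is a function of $\Pi_R$. For a fixed $e$, the probability that $e$ is hidden at round $R$ and that the server outputs $a_e$ correctly is at most $\vartheta$. The success probability is thus at most $1/5+2/q+W\vartheta<1/2$. ∎

### B.4. From lookups to surrogates

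**Strings.** Put $k=J\ell$ and $\delta=1/(40k)$. We view the words (5) as one string over $\Sigma$, called the *true string*.

For $0\le j\le k$, let $V_j^t$ be the set of all strings of length $(t-1)(\ell+k)+\ell+j$. Write $V^t=V_k^t$ and $V^0=\{\varnothing\}$. Let $v_j^t\in V_j^t$ be the prefix of the true string, and put $v^t=v_k^t$.

For $v\in V_j^t$ with $j<k$, rule (5) reads the next symbol from a table. Its position $\mathrm{pos}(v)$ is public: it is determined by the last complete word of $v$ and the number of symbols after that word. Let $\mathcal V_i^t$ be the set of these strings whose next symbol is owned by client $i$.

For $v\in V^t$, set $r_i(v)=1$ if some word of $v$ owned by client $i$ violates (5), given the preceding words of $v$. Otherwise set $r_i(v)=0$. Client $i$ can compute $r_i$. The only string of $V^t$ with $r_1=r_2=0$ is $v^t$.

Assign a unit vector $u_v\in\mathbb R^{d_0}$ to every string of length at most $M(\ell+k)$, so that

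$$|\langle u_v,u_{v'}\rangle|\le\delta^2/16\qquad(v\ne v').\tag{6}$$

There are at most $2w^{2Mk}$ strings. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve (6) with $d_0=O(Mk^5\log w)$.

If $\|y\|\le1$, at most one string satisfies $\langle u_v,y\rangle\ge3/4$. Indeed, two such strings would give $\|u_v+u_{v'}\|\ge3/2$, contradicting (6).

**Objectives.** The parameter is $\theta=(x_0^t,\dots,x_k^t,y^t)_{t\in[M]}$. Each component ranges over the unit ball of $\mathbb R^{d_0}$, and $\Theta$ is the product of these balls. We use the constant $y^0=u_\varnothing$.

For $v\in V_{j-1}^t$, a symbol $\beta\in\Sigma$ and a table $X$, define

$$\chi_{v,\beta}(\theta)=k\big(\langle u_v,x_{j-1}^t\rangle-\langle u_{v\beta},x_j^t\rangle-\delta\big)_+^2,\qquad H_{i,X}^t=\sum_{v\in\mathcal V_i^t}\chi_{v,X(\mathrm{pos}(v))}.$$

Thus, if $x_{j-1}^t$ encodes $v$, then $x_j^t$ is penalized unless it encodes the successor of $v$.

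With $\Gamma(z)=(z-3/4)_+^2$, the stages are joined by

$$\begin{aligned}
G_1&=\sum_{t=1}^M\Big[\|y^t-x_k^t\|^2-\sum_{v\in V^{t-1}}\Gamma(\langle u_v,y^{t-1}\rangle)\,\langle u_{vZ^t[v]},x_0^t\rangle+500\sum_{v\in V^t}(2r_1(v)-1)\,\Gamma(\langle u_v,y^t\rangle)\Big],\\
G_2&=1000\sum_{t=1}^M\sum_{v\in V^t}r_2(v)\,\Gamma(\langle u_v,y^t\rangle).
\end{aligned}$$

Client $i$ holds $f_i=G_i+\sum_tH_{i,X_i^t}^t$, which depends only on its own input. We set $f=(f_1+f_2)/2$.

By Lemma 4, each $H_{i,X}^t$ is convex and $16k$-smooth, and each $G_i$ is $C_0$-smooth for an absolute constant $C_0\ge1$.

We have $f(0)=0$. Each sum over $v$ in $G_1$ and $G_2$ has at most one nonzero term, and $\Gamma\le1/16$ on $[-1,1]$. Hence

$$\min_\Theta f\ge-501M/32\ge-16M.\tag{7}$$

The first bound is attained at $x_j^t=u_{v_j^t}$, $y^t=u_{v^t}$. So the true string determines a global minimizer.

**Features.** Take $\psi=0$. The features are the coordinates of $\theta$, their squares, and the $2mw$ functions

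$$\varphi_{i,l,\beta}=\sum_{t=1}^M\ \sum_{v\in\mathcal V_i^t:\ \mathrm{pos}(v)=l}\chi_{v,\beta},\qquad i\in\{1,2\},\ l\in[m],\ \beta\in\Sigma.$$

They do not depend on the inputs. For every table $X$, their span contains

$$\bar H_{i,X}:=\sum_tH_{i,X}^t=\sum_l\varphi_{i,l,X(l)}.$$

**Surrogates.** Each stage $\sigma\in[M]$ gives a majorizer that keeps the convex part of that stage exactly. Let $Q_\sigma$ be diagonal, with entries

- $1/k$ on $x_1^\sigma,\dots,x_{k-1}^\sigma$;
- $C_0$ on $x_0^\sigma$, on $x_k^\sigma$ and on every $y^t$;
- $16k+C_0$ on $x_j^t$ for $t\ne\sigma$.

Define

$$U_i^\sigma(\theta\mid\tau)=\langle\nabla f_i(\tau),\theta-\tau\rangle+\mathcal D_{\bar H_{i,X_i^\sigma}}(\theta,\tau)+\tfrac12\|\theta-\tau\|_{Q_\sigma}^2.\tag{8}$$

This function vanishes at $\theta=\tau$ and majorizes $f_i(\theta)-f_i(\tau)$. To see this, write

$$\mathcal D_{f_i}=\mathcal D_{G_i}+\sum_t\mathcal D_{H_{i,X_i^t}^t}.$$

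The summand $t=\sigma$ is part of the middle term of (8), whose other parts are nonnegative by convexity. The quadratic term of (8) dominates the summands $t\neq\sigma$ together with $\mathcal D_{G_i}$, because $G_i$ involves only the components $x_0^t,x_k^t,y^t$.

It remains to select $\sigma$ continuously. At a point $\tau$, let $o_t=\max_{v\in V^t}\langle u_v,y^t\rangle$. Let $\gamma$ equal $0$ below $0.85$, equal $1$ above $0.9$, and be affine in between. Set

$$\zeta_\sigma=(1-\gamma(o_\sigma))\prod_{t<\sigma}\gamma(o_t)\quad(\sigma<M),\qquad \zeta_M=\prod_{t<M}\gamma(o_t),$$

and

$$U_i(\cdot\mid\tau)=\sum_\sigma\zeta_\sigma\,U_i^\sigma(\cdot\mid\tau).$$

The weights $\zeta_\sigma$ are nonnegative, Lipschitz in $\tau$, and sum to one. Up to an additive constant, (8) expands linearly in the features. This expansion defines a Lipschitz map $\bar s_i$ with $U_i(\cdot\mid\tau)=U(\cdot,\bar s_i(\tau))+\text{const}$.

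Let $\mathcal S$ be the closed convex hull of these vectors over all inputs, clients and $\tau$. It is compact and independent of the inputs, and MM-1 holds. Every $U(\cdot,s)$ with $s\in\mathcal S$ is $(1/k)$-strongly convex and $(32k+C_0)$-smooth, so MM-2 holds too.

Finally, $\|\nabla f_i(0)\|\le1$ and $(\operatorname{diam}\Theta)^2=4M(k+2)$. Hence A1 holds with condition number $O(k^2)$ and $\Lambda=O(Mk^2)$.

### B.5. A small gap reveals the true string

**Proposition 3.** *There is an absolute constant $c_0>0$ such that $\mathcal E(\tau)<c_0$ implies $\langle u_{v^M},y^M\rangle>0.9$.*

*Proof.* Suppose $\langle u_{v^M},y^M\rangle\le0.9$. We find a direction $\xi$ with $\tau+\xi\in\Theta$ such that, for all $\eta\in[0,1]$,

$$\sum_{i=1}^2U_i(\tau+\eta\xi\mid\tau)\le-a\eta+C_1\eta^2,\qquad a=8\cdot10^{-4},\quad C_1=4+12C_0.\tag{9}$$

Taking $\eta=a/(2C_1)$ then gives $\mathcal E(\tau)\ge c_0:=a^2/(8C_1)$.

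Let $G=G_1+G_2$. For $t\ge1$, the total coefficient of $\Gamma(\langle u_v,y^t\rangle)$ in $G$ is at most $-499$ if $v=v^t$, and at least $499$ otherwise.

Move $y^t$ in the direction $u_{v^t}-y^t$. This does not decrease $\langle u_{v^t},y^t\rangle$. By (6), any other inner product exceeding $3/4$ decreases at rate at least $0.1$. The terms involving $\Gamma$ therefore have a nonpositive derivative along this move.

*Case 1: some $t$ has $o_t\ge0.85$ and $\langle u_{v^t},y^t\rangle\le0.9$.*

Let $\xi$ move only $y^t$, toward $u_{v^t}$. The unique active inner product changes in the favorable direction at rate at least $0.1$, and $\Gamma'(o_t)\ge0.2$. The term $\|y^t-x_k^t\|^2$ has derivative at most $8$. Thus

$$\langle\nabla G(\tau),\xi\rangle\le8-499\cdot0.02<-1.$$

The functions $H_{i,X}^t$ do not involve $y^t$, and $\|\xi\|_{Q_\sigma}^2\le4C_0$ for every $\sigma$. This proves (9).

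*Case 2: every $t$ has $o_t<0.85$ or $\langle u_{v^t},y^t\rangle>0.9$.*

Then $o_M<0.85$. Let $\sigma$ be the first stage with $o_\sigma<0.85$, so that $\zeta_\sigma=1$. Let $\xi$ move each $x_j^\sigma$ to $u_{v_j^\sigma}$ and move $y^\sigma$ to $u_{v^\sigma}$. Write

$$H=H_{1,X_1^\sigma}^\sigma+H_{2,X_2^\sigma}^\sigma,\qquad \alpha_j=\langle u_{v_j^\sigma},x_j^\sigma\rangle.$$

By (8),

$$\sum_iU_i(\tau+\eta\xi\mid\tau)=\eta\langle\nabla G(\tau),\xi\rangle+H(\tau+\eta\xi)-H(\tau)+\eta^2\|\xi\|_{Q_\sigma}^2.$$

We have $\|\xi\|_{Q_\sigma}^2\le C_1$. By (6), $H(\tau+\xi)=0$, so convexity gives $H(\tau+\eta\xi)-H(\tau)\le-\eta H(\tau)$.

The only string active in $y^{\sigma-1}$ is the true prefix, and its value of $\Gamma$ is at least $\Gamma(0.9)>0.02$. Together with the sign observation above, this yields

$$\langle\nabla G(\tau),\xi\rangle\le-2\|y^\sigma-x_k^\sigma\|^2-0.02\,(1-\alpha_0).$$

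It remains to show that

$$H(\tau)+2\|y^\sigma-x_k^\sigma\|^2+0.02\,(1-\alpha_0)\ge a.\tag{10}$$

Keeping only the true strings in $H$ and applying the Cauchy–Schwarz inequality gives $\alpha_0-\alpha_k\le k\delta+\sqrt{H(\tau)}$. Since $o_\sigma<0.85$ and $k\delta=0.025$,

$$0.15<1-\langle u_{v^\sigma},y^\sigma\rangle\le(1-\alpha_0)+0.025+\sqrt{H(\tau)}+\|y^\sigma-x_k^\sigma\|.$$

One of the three nonconstant terms on the right exceeds $0.04$, which proves (10). ∎

### B.6. Conclusion: proof of Theorem 1

Set $M=\lfloor c_0K/32\rfloor$. Let $J$ be the largest odd integer with $J\ell\le c_1\sqrt\kappa$, where $c_1$ is a small absolute constant. It exists by (3), and $k=J\ell\ge c_1\sqrt\kappa/3$.

Multiply all objectives and surrogates by $2\epsilon/c_0$. By (7), A2 holds at $\theta_0=0$. For $c_1$ small enough, A1 holds with condition number $\kappa$ and $\Lambda=\kappa\Delta$.

The number of parameters is $M(k+2)d_0=O(M^2k^6\log w)$, which is at most $d$ when $C$ is large. The number of features is at most $2d+2mw\le q$. Also $W\le d\le q$ and $m_0\ge q/(64w^3)\ge d/64$, so (4) holds.

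By Proposition 3, any output with gap at most $\epsilon$ has $\langle u_{v^M},y^M\rangle>0.9$. This identifies $v^M$, which is the whole true string. A protocol solving our family therefore solves the lookup problem at no extra cost. Proposition 2 gives

$$R\ge\frac W2\ge\frac{Mk}{2\ell}\ge cK\sqrt\kappa\,\frac{\log w}{\log q}\qquad\text{or}\qquad b_{\rm tot}>\frac{Mm_0}{4000}\ge\frac{cKq}{w^3}.\qquad∎$$

### B.7. Technical lemmas

**Lemma 2.** *Assume (4). The positions can be chosen so that, for every $B\subset[m]$ with $|B|\le m_0$, at most $m$ words have fewer than $\ell/2$ distinct positions outside $B$.*

*Proof.* Draw all positions independently and uniformly, and fix $B$. Call a position of a word *stale* if it lies in $B$ or repeats an earlier position of the same word. Given the earlier draws, this has probability at most $(m_0+\ell)/m\le2m_0/m$.

A word has more than $\ell/2$ stale positions with probability at most $2^\ell(2m_0/m)^{\ell/2}\le1/N$. The words are independent, so $m$ of them do so with probability at most $\binom NmN^{-m}\le1/m!$. A union bound over $B$ gives failure probability at most $2^m/m!<1$. ∎

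**Lemma 3.** *Assume (4). Let $Y$ be a uniform table, or a uniform function from a finite set of keys to words. Let $0\le\lambda_a\le\vartheta$ with $\sum_a\lambda_a\le1$, and let each $\mathcal L_a$ contain at most $1/\vartheta$ words. Then $S=\sum_a\lambda_a\mathbf 1\{Y[a]\in\mathcal L_a\}$ satisfies*

$$\mathbb P(S>N^{-1/16})\le N^{-p/16}.$$

*Proof.* Fix keys $a_1,\dots,a_r$ with $r<p$, and condition on all entries that they read.

For a table, at most $r\ell\le m_0$ entries are fixed. By Lemma 2, all but $m$ keys still read at least $\ell/2$ distinct free entries. For a function, all but $r\le m$ keys have a fresh uniform value. In both cases, outside a set of at most $m$ keys, each value of $Y[a]$ has conditional probability at most $N^{-1/2}$.

The conditional expectation of $S$ is thus at most

$$m\vartheta+N^{-1/2}/\vartheta=(m+1)N^{-1/4}\le N^{-1/8}.$$

Expanding $S^r$ over $(a_1,\dots,a_r)$ gives $\mathbb ES^{r+1}\le N^{-1/8}\,\mathbb ES^r$. Hence $\mathbb ES^p\le N^{-p/8}$, and Markov's inequality concludes. ∎

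**Lemma 4.** *On $\Theta$, each $H_{i,X}^t$ is convex and $16k$-smooth, and each $G_i$ is $C_0$-smooth for an absolute constant $C_0$.*

*Proof.* The function $H_{i,X}^t$ is convex, continuously differentiable and piecewise quadratic. We bound its Hessian on each piece.

By (6), the Gram matrix of any $r$ distinct vectors $u_v$ has norm at most $1+r\delta^2/16$. If $\|x\|\le1$ and all $r$ of them satisfy $|\langle u_v,x\rangle|>\delta/2$, then $r\delta^2/4\le1+r\delta^2/16$. Hence $r\le8/\delta^2$.

Fix $j$, and write $v^+$ for the successor of $v\in V_{j-1}^t$ under $X$. The map $v\mapsto v^+$ is injective. A nonzero term requires $\langle u_v,x_{j-1}^t\rangle>\delta/2$ or $\langle u_{v^+},x_j^t\rangle<-\delta/2$. So at most $16/\delta^2$ terms are nonzero.

The Gram matrix of the corresponding vectors $(u_v,-u_{v^+})$ has norm at most $4$. These terms therefore have a Hessian of norm at most $8k$. Each component $x_j^t$ occurs for at most two values of $j$, which gives $16k$.

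In $G_i$, the terms of each sum over $v$ have disjoint supports in $\Theta$. Each term is continuously differentiable, with second derivatives bounded by an absolute constant. Each component of $\theta$ occurs in a bounded number of these sums and of the terms $\|y^t-x_k^t\|^2$. This gives $C_0$. ∎

## References

D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19(3), 2008.

M. Bellare, D. Kane, and P. Rogaway. Big-key symmetric encryption: Resisting key exfiltration. *CRYPTO*, 2016.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

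A. Dieuleveut, G. Fort, M. Hegazy, and H.-T. Wai. Federated Majorize-Minimization: Beyond parameter aggregation. arXiv:2507.17534, 2025.

S. Dziembowski and K. Pietrzak. Intrusion-resilient secret sharing. *FOCS*, 2007.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *APPROX-RANDOM*, 2010.

F. Kunstner, R. Kumar, and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.

H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

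X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3(3), 1987.

S. Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. *Journal of Cryptology*, 17(1), 2004.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
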